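# Gaussian Process Classification Bandits without the Information Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian process classification bandits, one decides from noisy evaluations whether a function drawn from a Gaussian process reaches a level $h$ on at least a fraction $w$ of the arms. The known sample complexity bound is $\Delta^{-2}$ times the maximum information gain and a logarithmic factor, where $\Delta$ is the gap of the instance. We give an algorithm for which the information gain is replaced by a number $\kappa$ that depends only on the histogram of the function values. The new bound holds for every kernel, with an absolute constant. We show that $\kappa$ is polylogarithmic for every kernel and most $w$. The same holds for every $w$ under squared exponential and differentiable Matérn priors on fine grids in dimension $d\ge2$. For Matérn smoothness $\nu$, this lowers the exponent of $1/\Delta$ from $2+d/\nu$ to $2$. Lower bounds show that the exponent $2$, the factor $\log(1/\delta)$ for error probability $\delta$, and, up to logarithms, the factor $\kappa$ are necessary.

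## 1. Introduction

A specimen is often judged by how much of it is abnormal, and the locations of the abnormal parts do not matter. When every measurement probes a single point and is slow, the judgment should use few measurements. Hayashi et al. (2022) modeled this task as a bandit problem. A function $f$ on a finite set $D\subset\mathbb R^d$ is drawn from a Gaussian process (GP), and the learner must decide, up to a margin $\varepsilon$, whether $f\ge h$ on at least a fraction $w$ of $D$.

Let $\Delta_w$ be the distance from $h$ to the $\lceil w|D|\rceil$th largest value of $f$, and let $\Delta=\min\{\Delta_w+\varepsilon,1\}$. By the main theorem of Hayashi et al., their algorithm GPCB[FCB] stops with probability $1-\delta$ within $T\approx\beta_T\gamma_T/\Delta^2$ samples. Here $\beta_T\approx\log(|D|T/\delta)$ and $\gamma_T$ is the maximum information gain. The usual estimates of $\gamma_T$ (Srinivas et al., 2010; Vakili et al., 2021) turn this into $O(\Delta^{-2}\log^{d+2}(1/\Delta))$ for the squared exponential kernel and $\tilde O(\Delta^{-2-d/\nu})$ for the Matérn kernel.

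The information gain enters because GPCB certifies arms one by one. Classification needs only the number of arms above the level, and errors at different arms can cancel in this number. We propose Algorithm GPQS (Gaussian Process Quantile Search), which samples so that this cancellation is guaranteed. Up to an iterated logarithm, its sample complexity is
$$O\!\left(\kappa\,\Delta^{-2}\log(1/\delta)\right),$$
where $\kappa$ is determined by the histogram of $f$ (Theorem 2). We then prove the following.

- For every kernel, $\kappa=O(\log^2(1/\varepsilon))$ for most $w$, whatever $d$, $|D|$ and $h$ are (Theorem 3).
- For squared exponential kernels and Matérn kernels with $\nu>1$, on fine grids with $d\ge2$, the sample complexity is $\tilde O(\Delta^{-2})$ for every $w$. The power of the logarithm does not depend on $d$ (Theorem 4).
- The order $\Delta^{-2}\log(1/\delta)$ is necessary for those kernels. For general kernels, the factor $\kappa$ is necessary up to $\log^2|D|$ (Theorem 5).

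### Related Work

Classification bandits were introduced by Tabata et al. (2021). For unstructured arms, Degenne and Koolen (2019) and Tabata et al. (2023) give algorithms that are optimal as $\delta\to0$ on a fixed instance. These asymptotic guarantees do not bound the cost at a fixed $\delta$ as the grid is refined.

GPCB builds on the level set estimation algorithm of Gotovos et al. (2013). Sharper bounds for level set estimation are due to Shekhar and Javidi (2019) and Mason et al. (2022). They still pay for locating the level set, at a cost that depends on the kernel. Sequential GP designs for excursion volumes and quantiles were proposed by Bect et al. (2012) and Labopin-Richard and Picheny (2016). We know of no kernel-independent rate for them.

The closest dimension-free result is that of Wang et al. (2022) on infinite-armed bandits. When the arm means have an unknown density that is Lipschitz and positive near a quantile, they show that estimating the quantile to accuracy $\Delta$ takes $\tilde\Theta(\Delta^{-5/2})$ samples. Thus the best exponent available from these works for Matérn priors was $\min\{2+d/\nu,5/2\}$, or a kernel-dependent refinement of the first term, and $5/2$ required an assumption on the density. We obtain the optimal exponent $2$.

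Our proofs use several existing ideas. The cancellation of errors comes from the Gaussian Brascamp–Lieb inequality in the form of Chen et al. (2015). Our sampling weights resemble inverse gap weighting (Abe and Long, 1999). We turn them into queries by a barrier argument in the spirit of Batson et al. (2012) and Cohen et al. (2016). Lemma 4 combines the method of mixtures (de la Peña et al., 2004) with an energy bound of the kind known for the Kalman filter (Hassibi and Kailath, 2001). Appendix D uses local nondeterminism (Berman, 1973) and a variant of Bulinskaya's lemma (see Azaïs and Wschebor, 2009).

## 2. Problem Settings

We use the model of Hayashi et al. (2022). Let $n=|D|$, and let $f\sim\mathrm{GP}(0,k)$ for a known kernel with $k(x,x)\le1$. The $t$th query $x_t\in D$ returns $f(x_t)$ plus independent $N(0,\sigma^2)$ noise. Put $\bar\sigma^2=1+\sigma^2$. After $t$ queries the posterior is Gaussian. We denote its mean by $\mu_t$, its $n\times n$ covariance matrix by $K_t$, and its variances by $\sigma_t^2(x)$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

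Let $R(u)=|\{x\in D: f(x)\ge u\}|/n$. For $0<v\le1$, let $Q(v)$ be the $\lceil vn\rceil$th largest value of $f$. Set $Q(v)=+\infty$ for $v\le0$ and $Q(v)=-\infty$ for $v>1$. For all real $u$ and $v$,
$$Q(v)\ge u\iff R(u)\ge v.\tag{1}$$
Given $w\in(0,1)$, put $\bar w=(\lceil wn\rceil-\tfrac12)/n$ and $q=Q(w)=Q(\bar w)$. Then $\Delta_w=|q-h|$, and we keep the notation $\Delta=\min\{\Delta_w+\varepsilon,1\}$. By (1), the problem of Hayashi et al. takes the following form.

**Problem 1.** Given $h\in\mathbb R$, $w,\delta\in(0,1)$ and $\varepsilon>0$, answer "positive" or "negative" after a small number $\tau$ of queries. "Positive" is wrong if $q<h-\varepsilon$, and "negative" is wrong if $q\ge h+\varepsilon$. An algorithm is *$\delta$-correct* if it gives a wrong answer with probability at most $\delta$.

As in their analysis, probabilities include the draw of $f$. Their Theorem 3 states that, with probability at least $1-\delta$, GPCB[FCB] satisfies
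$$\tau\le\min\left\{t:\ \frac{t}{\beta_t\gamma_t}>\frac{8}{(\Delta_w+\varepsilon)^2\log(1+\sigma^{-2})}\right\},\qquad\beta_t=2\log\frac{n\pi^2t^2}{6\delta}.\tag{2}$$

## 3. Proposed Method

### 3.1 Algorithm GPQS

GPQS keeps an interval $[z-4\eta,z+4\eta]$ for $q$ and a tolerance $\rho$ for rates. It estimates $R(u)$ by the posterior mean
$$\bar R_t(u)=\frac1n\sum_{x\in D}\Phi\!\left(\frac{\mu_t(x)-u}{\sigma_t(x)}\right),$$
where a term with $\sigma_t(x)=0$ is read as $\mathbb 1\{\mu_t(x)\ge u\}$. Each stage either shortens the interval or halves $\rho$. Queries are made by the policy PGW of Section 3.2, and $t$ always counts the queries made so far. Let $\ell_i=\log(20i^3/\delta)$.

> **Algorithm 1: GPQS$(D,k,\varepsilon,\delta,h,w)$**
>
> 1. Set $z\gets0$, $\eta\gets\frac14\sqrt{2\log\frac{4}{\delta\bar w(1-\bar w)}}$, $\rho\gets1$, and $\omega(x)\gets0$ for all $x\in D$.
> 2. For stages $i=1,2,\dots$, execute Lines 3–7.
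> 3. If $z-4\eta\ge h-\varepsilon$, return "positive". If $z+4\eta<h+\varepsilon$, return "negative".
> 4. Run PGW$(z,\eta,c)$ with $c=108\,\bar\sigma^2\ell_i/(\eta\rho)$.
> 5. If $\bar R_t(z-2\eta)\ge\bar w+\rho$, set $(z,\eta)\gets(z+\eta/2,\ 7\eta/8)$.
> 6. Else if $\bar R_t(z+2\eta)\le\bar w-\rho$, set $(z,\eta)\gets(z-\eta/2,\ 7\eta/8)$.
> 7. Else set $\rho\gets\rho/2$.

Only Line 3 involves $h$ and $\varepsilon$. We define all events for the run with Line 3 deleted, so they do not depend on $h$ or $\varepsilon$. Let $z_i,\eta_i,\rho_i,c_i$ be the values used in Line 4 of stage $i$, and let $t_i$ be the number of queries at the end of that stage.

**Lemma 1.** *Every stage ends almost surely. With probability at least $1-\delta/2$, we have $|q|\le4\eta_1$ and, for all $i\ge1$ and $u\in\{z_i-2\eta_i,\ z_i+2\eta_i\}$,*
$$R(u+\eta_i)-\rho_i<\bar R_{t_i}(u)<R(u-\eta_i)+\rho_i.\tag{3}$$

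*Proof.* See Appendix A. ∎

**Theorem 1.** *On the event of Lemma 1, $|q-z_i|\le4\eta_i$ for every $i$. In particular, GPQS is $\delta$-correct.*

*Proof.* The claim holds for $i=1$. Assume it for $i$.

If Line 5 applies, (3) gives $R(z_i-3\eta_i)>\bar w$. By (1), $q\in[z_i-3\eta_i,z_i+4\eta_i]$, which is the next interval. If Line 6 applies, (3) gives $R(z_i+3\eta_i)<\bar w$. Hence $q\in[z_i-4\eta_i,z_i+3\eta_i]$, which is again the next interval. Line 7 leaves the interval unchanged.

Line 3 cannot give a wrong answer while the interval contains $q$. ∎

### 3.2 Arm Selection Policy for Algorithm GPQS

The policy PGW (Posterior Gap Weighting) keeps a weight $\omega(x)$ for each arm, carried over between stages. A weight is a fractional number of queries and may be far below one. The policy raises the weights until they all reach the targets
$$\omega_t^*(x)=\frac{c}{n\,\big(|\mu_t(x)-z|+\sigma_t(x)+\eta\big)},$$
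which change after every query.

Write $k(x,x')=\phi(x)^{\mathsf T}\phi(x')$ with $\phi(x)\in\mathbb R^n$, and define
$$A=I+\frac1{\sigma^2}\sum_{j\le t}\phi(x_j)\phi(x_j)^{\mathsf T},\qquad B=A-\frac1{4\bar\sigma^2}\sum_{x\in D}\omega(x)\phi(x)\phi(x)^{\mathsf T}.$$
Then $K_t(x,x')=\phi(x)^{\mathsf T}A^{-1}\phi(x')$. The inflated variance $\tilde\sigma^2(x)=\phi(x)^{\mathsf T}B^{-1}\phi(x)$ is large when the actual queries lag behind the weights.

> **Algorithm 2: PGW$(z,\eta,c)$**
>
> While some arm has $\omega(x)<\omega_t^*(x)$, take the first such arm $x$ in a fixed order and do one of the following.
>
> - If $\tilde\sigma^2(x)\ge2$, query $x$ (a *forced query*).
> - Otherwise, add $u=\min\{1,\ \omega_t^*(x)-\omega(x)\}$ to $\omega(x)$ (a *raise*). Then query $x$ with probability $u$ (a *random query*).

Forced queries keep the posterior correlations weak enough for (3). Random queries prevent much weight from being spent on arms whose posterior mean is misleading.

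### 3.3 Sample Complexity Upper Bounds

For $s>0$, define
$$g(s)=\sup\Big\{\rho\ge0:\ Q(\bar w-\rho)-Q(\bar w+\rho)\le\frac s4\Big\},\qquad\kappa(s)=\frac1{g(s)}\cdot\frac1n\sum_{x\in D}\frac{s}{|f(x)-q|+s}.$$
Thus $\kappa(s)$ compares a soft count of the arms near $q$ with the number of ranks by which the quantile can move while its value changes little. We have
$$\frac1{2n}\le g(s)\le\min\{\bar w,1-\bar w\},\qquad1\le\kappa(s)\le2n.$$
For the lower bound on $\kappa$, note that a fraction at least $2g(s)$ of the arms lies within $s/4$ of $q$. Also, $g(s)$ is nondecreasing and $\kappa(s)/s$ is nonincreasing.

For example, if the values of $f$ are equally spaced in a unit interval and $w$ is fixed, then $\kappa(s)\asymp\log(2/s)$ for $1/n\le s\le1$. The following is our main result.

**Theorem 2.** *There is an absolute constant $C$ such that, for any $D$, $k$ and $w,\delta\in(0,1)$, the following holds with probability at least $1-\delta$. For all $h\in\mathbb R$ and $\varepsilon>0$, GPQS stops with an answer that is not wrong, and*
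$$\tau\le C\,(1+\sigma^2)\,\frac{\kappa(\Delta)}{\Delta^2}\,\log\!\left(\frac2\delta\log\frac2{g(\Delta)\Delta}\right).\tag{4}$$

*Proof.* See Appendix B. ∎

On some instances $\kappa$ exceeds the information gain. To cover them, one can alternate the queries of GPQS and GPCB[FCB], giving each its own data and confidence parameter $\delta/2$. The resulting algorithm is $\delta$-correct and attains twice the smaller of the two bounds (2) and (4) at that confidence.

The next theorem shows that, for any kernel, a large $\kappa$ is exceptional.

**Theorem 3.** *Let $D$ and $k$ be arbitrary, let $\alpha,\varepsilon\in(0,1)$, and let $w$ be uniform on $(0,1)$ and independent of $f$. With probability at least $1-\alpha$, for all $s\in[\varepsilon,1]$,*
$$\kappa(s)\le\frac C\alpha\log^2\frac2{\alpha\varepsilon}\qquad\text{and}\qquad g(s)\ge\frac{(\alpha\varepsilon)^2}{C}.$$
*Consequently, with probability at least $1-\alpha-\delta$, for all $h$ at once,*
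$$\tau\le\frac{C(1+\sigma^2)}{\alpha\,\Delta^2}\,\log^2\!\Big(\frac2{\alpha\varepsilon}\Big)\,\log\!\Big(\frac2\delta\log\frac4{\alpha\varepsilon}\Big).$$
*The constants $C$ are absolute.*

*Proof.* See Appendix C. ∎

For the standard kernels, no averaging over $w$ is needed.

**Theorem 4.** *Let $d\ge2$ and fix any $w\in(0,1)$. Let $f\sim\mathrm{GP}(0,k)$ on $[0,1]^d$ with $k(x,x)=1$, and let $D$ consist of the centers of the $m^d$ subcubes of side $1/m$.*

*(a) Let $k$ be a Matérn kernel with $1<\nu\le d$. There is $C=C(k,d,w)$ such that, if $\varepsilon\le1$ and $m\ge C\varepsilon^{-1}\sqrt{\log(2/\delta)}$, then with probability at least $1-2\delta$,*
$$\tau\le\frac{C(1+\sigma^2)}{\Delta^2}\log^5\frac2{\delta\Delta}.$$

*(b) Let $k$ be a squared exponential kernel, or a Matérn kernel with $\nu>2$. There is an almost surely finite $C_f$, depending only on $w$ and the path of $f$ on the cube, such that with probability at least $1-\delta$,*
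$$\tau\le\frac{C_f(1+\sigma^2)}{\Delta^2}\,\log\!\Big(\frac2\Delta\Big)\log\!\Big(\frac2\delta\log\frac4\Delta\Big)\qquad\text{whenever }m\ge C_f/\Delta.$$

*Proof.* See Appendix D. ∎

The two parts together cover every $\nu>1$. For the Matérn-$3/2$ kernel in the plane, for instance, the exponent of $1/\Delta$ falls from $10/3$ in (2) to $2$.

## 4. Sample Complexity Lower Bounds

**Theorem 5.** *(a) Suppose that some $x_0\in D$ has $k(x_0,x_0)=1$ and $k(x_0,x)\ge b>0$ for all $x\in D$. There is $c=c(b,h,w)>0$ such that, for $\varepsilon\le c$ and $\delta\le\varepsilon^2$, every $\delta$-correct algorithm satisfies*
$$\Pr\left(\tau\ge\frac{c\,\sigma^2}{\Delta^2}\log\frac1\delta\right)\ge c\,\varepsilon.$$

*(b) There is an absolute $c>0$ with the following property. For any $n\ge16$, $w\le1/2$ and $\varepsilon\le1/(8\log n)$, there are $k$ and $h$ such that every $\delta$-correct algorithm with $\delta\le c$ satisfies*
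$$\Pr\left(\tau\ge\frac{c\,\sigma^2}{\log^2n}\cdot\frac{\kappa(\Delta)}{\Delta^2}\log\frac1\delta\right)\ge c.$$
*The same holds with $n$ in place of $\kappa(\Delta)$.*

*Proof.* See Appendix E. ∎

Part (a) applies to the kernels of Theorem 4, with $b$ independent of $m$. For small $\varepsilon$ we have $c\varepsilon>2\delta$, so for fixed $\sigma$ the bounds of Theorem 4 are optimal up to logarithmic factors. Part (b) shows that Theorem 3 cannot be extended to every kernel at a fixed $w$, even at $w=1/2$.

## 5. Conclusion and Future Work

We showed that the information gain can be removed from the sample complexity of Gaussian process classification bandits. The quantity that replaces it is read from the histogram of the function values, and it gives the optimal exponent $2$ for the standard smooth kernels.

The guarantees rely on a correctly specified prior. We did not optimize the constants, and we have not tested GPQS experimentally. The remaining logarithmic gaps are open, as is a version of Theorem 4 for $d=1$ or $\nu\le1$.

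## Appendix A. Proof of Lemma 1

We realize the random choices of PGW by a sequence of independent uniform variables, one for each raise. Let $\mathcal F_t$ be generated by this whole sequence and the first $t$ observations. Then $x_t$ is $\mathcal F_{t-1}$-measurable and each $t_i$ is a stopping time. Given $\mathcal F_t$, we have $f\sim N(\mu_t,K_t)$, and this remains true at finite stopping times.

We use Theorem 1(i) of Chen et al. (2015). If a Gaussian vector $(Y_x)$ with positive variances has covariance $K\preceq\operatorname{diag}(p_xK(x,x))$, then for nonnegative measurable functions $F_x$,
$$\mathbb E\prod_xF_x(Y_x)\le\prod_x\big(\mathbb E\,F_x(Y_x)^{p_x}\big)^{1/p_x}.\tag{5}$$
They state it for centered vectors, and the means can be absorbed into the $F_x$.

**Lemma 2.** *Let $f\sim N(\mu,K)$ on $D$ and $s(x)=\sqrt{K(x,x)}$. Let $u\in\mathbb R$ and $\lambda,\eta,\rho>0$, and suppose that*
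$$K\preceq\frac n\lambda\operatorname{diag}\big(|\mu(x)-u|+s(x)+\eta\big).$$
*Then each of the events $R(u+\eta)\ge\mathbb ER(u)+\rho$ and $R(u-\eta)\le\mathbb ER(u)-\rho$ has probability at most $e^{-\lambda\eta\rho/9}$.*

*Proof.* Let $\psi=\log\frac{\Phi}{1-\Phi}$. The standard Gaussian tail bounds give
$$\psi'(v)\ge\frac{\varphi(v)}{1-\Phi(|v|)}\ge\max\{|v|,\tfrac12\}.$$
Take $a\in\mathbb R$ and $b>0$, and let $\bar v$ be the average of $|v|$ over $[a-b,a]$. Then $\bar v\ge b/4$ and $\bar v\ge|a|-b/2$, so $|a|+1+b\le7\bar v+1\le9\max\{\bar v,\frac12\}$. Therefore
$$\psi(a)-\psi(a-b)\ge b\,(|a|+1+b)/9.\tag{6}$$

Put $\theta=\lambda\eta/(9n)$ and $I_x=\mathbb 1\{f(x)\ge u+\eta\}$. For an arm with $s(x)>0$, set
$$a=\frac{\mu(x)-u}{s(x)},\qquad b=\frac\eta{s(x)},\qquad p_x=\frac{n(|\mu(x)-u|+s(x)+\eta)}{\lambda s(x)^2}.$$
Then $\theta p_x$ equals the right side of (6).

The function $v\mapsto\log\mathbb Ee^{vI_x}$ is convex and vanishes at $0$. Its derivative is $S(\psi(a-b)+v)$, where $S(v)=1/(1+e^{-v})$. Hence
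$$\frac1{p_x}\log\mathbb Ee^{\theta p_xI_x}\le\theta\,S\big(\psi(a-b)+\theta p_x\big)\le\theta\,S(\psi(a))=\theta\Pr(f(x)\ge u).$$
For an arm with $s(x)=0$, $I_x$ is a constant that is at most $\Pr(f(x)\ge u)$.

Applying (5) to the arms with $s(x)>0$, we obtain $\mathbb Ee^{\theta nR(u+\eta)}\le e^{\theta n\mathbb ER(u)}$. Markov's inequality gives the first bound. The second follows in the same way with $I_x=\mathbb 1\{f(x)<u-\eta\}$ and $a=(u-\mu(x))/s(x)$. ∎

**Lemma 3.** *At all times, $B\succ0$ and the number of forced queries is at most $W=\sum_x\omega(x)$. Whenever all weights are positive, $K_t\preceq4\bar\sigma^2\operatorname{diag}(1/\omega(x))$.*

*Proof.* Initially $B=I$. A query adds a positive semidefinite matrix to $B$. A raise subtracts $u\phi(x)\phi(x)^{\mathsf T}/(4\bar\sigma^2)$, which keeps $B$ positive definite because $u\tilde\sigma^2(x)/(4\bar\sigma^2)<1/2$.

Let $\Psi=\log\det A-\log\det B$. It starts at $0$, and it is nonnegative because $B\preceq A$. By the matrix determinant lemma, a raise increases $\Psi$ by
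$$-\log\Big(1-\frac{u\tilde\sigma^2(x)}{4\bar\sigma^2}\Big)\le-\log\Big(1-\frac u{2\bar\sigma^2}\Big)\le\frac{u\log2}{\bar\sigma^2}.$$
A query at $x$ decreases $\Psi$ by $\log\frac{\sigma^2+\tilde\sigma^2(x)}{\sigma^2+\sigma_t^2(x)}\ge0$. For a forced query, the decrease is at least
$$\log\frac{\sigma^2+2}{\sigma^2+1}=\log\Big(1+\frac1{\bar\sigma^2}\Big)\ge\frac{\log2}{\bar\sigma^2}.$$
So there are at most $W$ forced queries.

Let $G$ have columns $\phi(x)$, and let $\Omega=\operatorname{diag}(\omega)/(4\bar\sigma^2)$. From $G\Omega G^{\mathsf T}\preceq A$ we get $\|A^{-1/2}G\Omega^{1/2}\|\le1$. Since $K_t=G^{\mathsf T}A^{-1}G$, this says $\Omega^{1/2}K_t\Omega^{1/2}\preceq I$. ∎

**Proof of Lemma 1.** During the first $i$ stages, $W\le c_i/\eta_i$, which has a deterministic upper bound. This bounds both the number of forced queries and the expected number of random queries. Between consecutive queries of a stage the targets are fixed, so only finitely many raises occur. Hence each stage ends almost surely.

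For $v\in(0,1)$ and $u>0$, apply (1) and Markov's inequality to $R(u)$ and to $1-R(-u)$. This gives
$$\Pr(|Q(v)|>u)\le\frac{e^{-u^2/2}}{v(1-v)}.\tag{7}$$
Thus $\Pr(|q|>4\eta_1)\le\delta/4$.

At the end of stage $i$, every weight has reached its target. For $u=z_i\pm2\eta_i$, Lemma 3 and the triangle inequality give
$$K_{t_i}\preceq\frac{12\bar\sigma^2n}{c_i}\operatorname{diag}\big(|\mu_{t_i}(x)-u|+\sigma_{t_i}(x)+\eta_i\big).$$
Apply Lemma 2 conditionally on $\mathcal F_{t_i}$, with $\lambda=c_i/(12\bar\sigma^2)$. Each of the four inequalities in (3) fails with probability at most $e^{-\ell_i}$. Finally, $4\sum_ie^{-\ell_i}<\delta/4$. ∎

## Appendix B. Proof of Theorem 2

Write $e_t=f(x_t)-\mu_{t-1}(x_t)$ and $s_t=\sigma_{t-1}(x_t)$.

**Lemma 4.** *For any query policy, any almost surely finite stopping time $N$, and fixed $\eta,\ell>0$, with probability at least $1-e^{-\ell}$,*
$$\sum_{t\le N}\frac{e_t^2}{s_t^2+\eta^2}\le2N+\frac{16\bar\sigma^2\ell}{\eta^2}.$$

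*Proof.* Fix an integer $T$ and a vector $\theta\in\mathbb R^T$, and continue the queries arbitrarily after time $N$. Let $\mathbf 1_x$ be the unit vector of arm $x$. Define the $\mathcal F_{t-1}$-measurable quantities
$$a_t=\frac{\eta^2\,\mathbb 1\{t\le N\}}{4\bar\sigma^2(s_t^2+\eta^2)},\qquad b_t=\theta_t\sqrt{a_t},\qquad\mathbf v_t=\sum_{j\le t}b_j\mathbf 1_{x_j},\qquad r_t=(K_{t-1}\mathbf v_t)(x_t).$$
Put $Y_t=\sum_{j\le t}b_je_j$. Define $V_0=0$ and
$$V_t-V_{t-1}=\mathbf v_t^{\mathsf T}K_{t-1}\mathbf v_t-\mathbf v_{t-1}^{\mathsf T}K_{t-1}\mathbf v_{t-1}=2b_tr_t-b_t^2s_t^2.\tag{8}$$

Given $\mathcal F_{t-1}$, the variables $Y_t$ and $Y_{t-1}$ are Gaussian with the same mean, and their variances differ by (8). Since $V_t$ is $\mathcal F_{t-1}$-measurable, $e^{Y_t-V_t/2}$ and $e^{Y_{t-1}-V_{t-1}/2}$ have the same conditional expectation. By induction,
$$\mathbb Ee^{Y_T-V_T/2}=1.\tag{9}$$

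The posterior update gives $\mathbf v_t^{\mathsf T}K_{t-1}\mathbf v_t=\mathbf v_t^{\mathsf T}K_t\mathbf v_t+r_t^2/(\sigma^2+s_t^2)$. Summing the middle expression in (8) therefore yields
$$V_T=\mathbf v_T^{\mathsf T}K_T\mathbf v_T+\sum_{t\le T}\frac{r_t^2}{\sigma^2+s_t^2}\ge\frac{\|r\|^2}{\bar\sigma^2}.$$
Summing the last expression yields $V_T\le2\|b\|\|r\|$. Together these give $0\le V_T\le4\bar\sigma^2\|b\|^2\le\|\theta\|^2$.

By (8), $V_T=\theta^{\mathsf T}\Sigma\theta$ for a random symmetric matrix $\Sigma$ that does not depend on $\theta$ and has diagonal entries $a_ts_t^2$. We have just shown $0\preceq\Sigma\preceq I$. Also $Y_T=\theta^{\mathsf T}M$, where $M_t=\sqrt{a_t}\,e_t$. Integrating (9) over $\theta\sim N(0,I)$ gives
$$1=\mathbb E\,\frac{\exp\big(\frac12M^{\mathsf T}(I+\Sigma)^{-1}M\big)}{\sqrt{\det(I+\Sigma)}}\ge\mathbb E\exp\Big(\frac14\sum_{t\le T}a_te_t^2-\frac12\sum_{t\le T}a_ts_t^2\Big).$$
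Let $T\to\infty$ using Fatou's lemma. By Markov's inequality, $\sum_ta_te_t^2\le2\sum_ta_ts_t^2+4\ell$ with probability at least $1-e^{-\ell}$. Multiplying by $4\bar\sigma^2/\eta^2$ proves the lemma. ∎

**Proof of Theorem 2.** Call a raise at arm $x$ in stage $j$ *bad* if, at that moment,
$$|f(x)-\mu_t(x)|>5(\sigma_t(x)+\eta_j),$$
and *good* otherwise. Split the total weight accordingly as $W=W_{\rm good}+W_{\rm bad}$. Let $N_{\rm rand}$ count the random queries, and let $N_{\rm bad}$ count those produced by bad raises.

*Step 1: the event.* Condition on $f$, on all noise variables, and on the uniform variables of earlier raises. This determines the size $u$ and the type of the next raise. The indicator $J$ of its random query satisfies $\mathbb Ee^{J}\le e^{2u}$ and $\mathbb Ee^{-J}\le e^{-u/2}$.

Hence $\exp(N_{\rm rand}-2W)$ and $\exp(W_{\rm bad}/2-N_{\rm bad})$ are supermartingales indexed by the raises. By Ville's inequality, with probability at least $1-\delta/10$, at the end of every stage,
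$$N_{\rm rand}\le2W+\ell_1,\qquad W_{\rm bad}\le2N_{\rm bad}+2\ell_1.\tag{10}$$

Next, $\eta_i$ takes one of $i$ deterministic values. Apply Lemma 4 to each of them with $N=t_i$ and $\ell=\ell_i$. Since $\sum_ii\,e^{-\ell_i}<\delta/10$, with probability at least $1-\delta/10$,
$$\sum_{t\le t_i}\frac{e_t^2}{s_t^2+\eta_i^2}\le2t_i+\frac{16\bar\sigma^2\ell_i}{\eta_i^2}\qquad\text{for all }i.\tag{11}$$

From now on, assume (10), (11) and the event of Lemma 1. They hold together with probability at least $1-\delta$ and do not involve $h$ or $\varepsilon$. By Theorem 1, no wrong answer is given. Write $g=g(\Delta)$ and $\kappa=\kappa(\Delta)$.

*Step 2: the number of stages.* Suppose that GPQS reaches Line 4 in stage $i$. We claim that
$$\eta_i\ge\Delta/8,\qquad\rho_i\ge g/4.\tag{12}$$
If $8\eta_i<\Delta$, the current interval contains $q$ and is shorter than $|q-h|+\varepsilon$. Its lower end then exceeds $h-\varepsilon$ when $q\ge h$, and its upper end is below $h+\varepsilon$ when $q<h$. So Line 3 would have stopped the run. This proves the first inequality.

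Now suppose that $\rho$ was halved in a stage $j<i$. Both tests failed in that stage, so (3) gives
$$R(z_j-\eta_j)<\bar w+2\rho_j,\qquad R(z_j+\eta_j)>\bar w-2\rho_j.$$
By (1), $Q(\bar w-2\rho_j)-Q(\bar w+2\rho_j)>2\eta_j\ge\Delta/4$. Hence $2\rho_j\ge g$, that is, $\rho_{j+1}\ge g/4$. Since $\rho_1=1$, the claim follows.

Every stage reduces $\eta$ or $\rho$, so (12) gives
$$i\le1+\log_{8/7}(8\eta_1/\Delta)+\log_2(4/g).$$
In particular, GPQS stops. Since $\bar w(1-\bar w)\ge g/2$, we have $\eta_1\le\sqrt{\log(8/(\delta g))}$, and therefore
$$\ell_i\le C\log\Big(\frac2\delta\log\frac2{g\Delta}\Big).\tag{13}$$
If Line 4 is never reached, then $\tau=0$. Otherwise, let $i$ be the last stage that reaches it, so that $\tau=t_i$.

*Step 3: the good weight.* At a good raise at $x$ in stage $j\le i$, we have $|q-z_j|\le4\eta_j$ and $\Delta\le8\eta_j$. Thus
$$|f(x)-q|+\Delta\le|\mu_t(x)-z_j|+5\sigma_t(x)+17\eta_j.$$
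A raise never overshoots its target, and $c_j\le c_i$. So just after this raise,
$$\omega(x)\le\frac{17c_i}{n(|f(x)-q|+\Delta)}.$$
The good raises at $x$ add up to at most the value of $\omega(x)$ after the last of them. Summing over $x$ and using (12),
$$W_{\rm good}\le17c_i\,\frac{g\kappa}\Delta\le17\cdot108\cdot32\;\frac{\bar\sigma^2\kappa\,\ell_i}{\Delta^2}.\tag{14}$$

*Step 4: the number of queries.* Each query produced by a bad raise contributes more than $25$ to the left side of (11), because $\eta_j\ge\eta_i$. By Lemma 3, (10) and (11),
$$\tau\le W+N_{\rm rand}\le3W_{\rm good}+6N_{\rm bad}+7\ell_1\le3W_{\rm good}+\frac{12}{25}\tau+\frac{4\bar\sigma^2\ell_i}{\eta_i^2}+7\ell_1.$$
Solve for $\tau$ and insert (12)–(14). As $\kappa\ge1$ and $\Delta\le1$, this gives (4). ∎

## Appendix C. Proof of Theorem 3

Here $\bar w$ is uniform on $\{(j-\frac12)/n:1\le j\le n\}$, so $q$ has the law of $f$ at a uniformly random arm. Thus $\mathbb Eq^2\le1$, and $|q|\le\sqrt{2/\alpha}$ with probability at least $1-\alpha/2$.

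Fix $f$ and $s\in[\varepsilon,1]$. Cut the line into cells $[js/4,(j+1)s/4)$, $j\in\mathbb Z$. Let $\mathcal J$ index the cells that meet $[-\sqrt{2/\alpha},\sqrt{2/\alpha}]$, and put $N=|\mathcal J|\le14/(\varepsilon\sqrt\alpha)$. Let $j(x)$ be the cell of $f(x)$. If $q$ lies in cell $j$, then
$$\frac1n\sum_x\frac s{|f(x)-q|+s}\le A_j:=\frac1n\sum_x\frac4{|j(x)-j|+3}.$$
Exchanging the order of summation gives $\sum_{j\in\mathcal J}A_j\le8\log(1+N)$.

For a nonempty cell $j$, the set of $v$ with $Q(v)$ in that cell is an interval $V_j$ whose endpoints are multiples of $1/n$. If $\bar w\in V_j$, then $g(s)$ is at least the distance from $\bar w$ to the nearer endpoint. For any $r>0$, at most $2nr$ of the numbers $\frac1{2n},\frac3{2n},\dots$ are below $r$. Hence
$$\Pr\big(\bar w\in V_j,\ g(s)<r\ \big|\ f\big)\le4r.$$
Take $r=(A_j+1/N)/\lambda$ for some $\lambda>0$, and sum over $j\in\mathcal J$. Outside an event of probability $(32\log(1+N)+4)/\lambda$, the inequality $|q|\le\sqrt{2/\alpha}$ implies
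$$\kappa(s)\le\lambda,\qquad g(s)\ge1/(\lambda N).$$

Apply this to the at most $\log_2(2/\varepsilon)$ scales $s=\varepsilon,2\varepsilon,4\varepsilon,\dots$ in $[\varepsilon,1]$, with $\lambda=\frac C\alpha\log^2\frac2{\alpha\varepsilon}$. For large $C$, the exceptional events have total probability at most $\alpha/2$. Moreover, $\lambda N\le C'(\alpha\varepsilon)^{-2}$. The monotonicity of $g(s)$ and $\kappa(s)/s$ extends the bounds to all $s\in[\varepsilon,1]$, at the cost of a factor $2$.

Since $\Delta\in[\varepsilon,1]$ for every $h$, the bound on $\tau$ follows from Theorem 2. ∎

## Appendix D. Proof of Theorem 4

Let $X=[0,1]^d$. In this appendix, constants $C$ depend only on $k,d,w$. We use three standard facts (Adler and Taylor, 2007; Wendland, 2005).

- Matérn paths are almost surely $C^j$ for integers $j<\nu$, and squared exponential paths are smooth.
- The supremum of a continuous Gaussian process on a compact set has sub-Gaussian tails.
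- The reproducing kernel Hilbert space of the Matérn kernel on $\mathbb R^d$ is the Sobolev space $H^{\nu+d/2}$, with an equivalent norm.

Define $Q_X(v)=\max\{u:\operatorname{vol}\{x\in X:f(x)\ge u\}\ge v\}$ and $q_X=Q_X(w)$. These quantities are $1$-Lipschitz in $f$ for the supremum norm.

**Lemma 5.** *Let $f$ be $L$-Lipschitz with $L\ge1$, and let $CL/m\le s\le1$. Then $|q-q_X|\le L\sqrt d/m$ and $g(s)\ge s/(CL)$. Suppose in addition that, for some $\Gamma\ge1$ and all $r\in[s,1]$, at most $\Gamma nr$ arms have $|f(x)-q|\le r$. Then $\kappa(s)\le C\Gamma L\log(2/s)$.*

*Proof.* The function $Q$ is the quantile function of the step function that equals, on each subcube, the value of $f$ at its center. Hence $|Q-Q_X|\le L\sqrt d/m$ on $(0,1)$.

By the Gaussian isoperimetric inequality (Borell, 1975), if a set has standard Gaussian measure at least $\Phi(a)$, then its $r$-neighborhood has measure at least $\Phi(a+r)$. Applying $\Phi$ to each coordinate is a $1$-Lipschitz map that carries this measure to the uniform measure on $X$. Using the preimage of $\{f\ge Q_X(v)\}$, we get
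$$Q_X(v)-Q_X(v')\le L\big(\Phi^{-1}(v')-\Phi^{-1}(v)\big)\qquad(0<v<v'<1).$$
So $Q_X$ is $C_0L$-Lipschitz on $[w/2,(1+w)/2]$, where $C_0$ depends only on $w$.

Put $\rho=s/(CL)$, so that $|\bar w-w|\le1/m\le\rho\le1/C$. For large $C$, the points $\bar w\pm\rho$ lie in that interval, and
$$Q(\bar w-\rho)-Q(\bar w+\rho)\le2(C_0+\sqrt d)L\rho\le s/4.$$
Thus $g(s)\ge\rho$.

Finally, consider the average $\frac1n\sum_x\frac s{|f(x)-q|+s}$. The arms within distance $s$ of $q$ contribute at most $\Gamma s$. Each dyadic range of distances in $[s,1]$ contributes at most $2\Gamma s$, and the remaining arms contribute at most $s$. Dividing by $g(s)$ gives the last claim. ∎

**Proof of Theorem 4(a).** With probability at least $1-\delta/2$, both $|f|$ and $\|\nabla f\|$ are at most $L=C\sqrt{\log(2/\delta)}$ on $X$.

We first bound conditional variances from below. Suppose that $x_1,\dots,x_j$ are at distance at least $r\le\sqrt d$ from $x$. Rescale a fixed smooth bump to a function $\chi$ that has $\chi(x)=1$ and vanishes at distance $r$ or more from $x$. Its $H^{\nu+d/2}$ norm is at most $Cr^{-\nu}$. For any coefficients $a_l$, the reproducing property gives
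$$1=\Big\langle\chi,\ k(x,\cdot)-\sum_la_lk(x_l,\cdot)\Big\rangle\le Cr^{-\nu}\operatorname{Var}\Big(f(x)-\sum_la_lf(x_l)\Big)^{1/2}.$$
Since $\nu\le d$, the standard deviation of $f(x)$ given $f(x_1),\dots,f(x_j)$ is at least $r^d/C$.

Let $N_J$ count the arms with values in a fixed interval $J$ of length $s\in[1/n,1]$. For an integer $p\ge1$, successive conditioning gives
$$\mathbb EN_J^p\le\sum_{x_1,\dots,x_p\in D}s\prod_{j=2}^p\ \sum_{l<j}\min\Big\{1,\frac{Cs}{\|x_j-x_l\|^d}\Big\}.$$
A ball of radius $r\ge1/m$ contains at most $Cnr^d$ arms. Splitting $D$ into the ball of radius $s^{1/d}$ around $x'$ and dyadic shells, we obtain
$$\sum_{x\in D}\min\{1,\ Cs\|x-x'\|^{-d}\}\le Cns\log(2/s)\qquad\text{for every }x'\in D.$$
Summing over $x_p,\dots,x_1$ in turn yields $\mathbb EN_J^p\le(Cpns\log(2/s))^p$. Hence $N_J\le eCpns\log(2/s)$ with probability at least $1-e^{-p}$.

For each dyadic length $s\in[1/n,1]$, apply this to the at most $CL/s$ dyadic intervals that meet $[-L,L]$, with $p=\lceil C\log\frac2{\delta s}\rceil$. The total failure probability is at most $\delta/2$.

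For $r\in[\Delta,1]$, three dyadic intervals of length in $[r,2r)$ cover $[q-r,q+r]$. Also $\Delta\ge\varepsilon\ge CL/m\ge1/n$. So Lemma 5 applies at $s=\Delta$ with $\Gamma=C\log^2\frac2{\delta\Delta}$, and gives
$$g(\Delta)\ge\frac\Delta{CL},\qquad\kappa(\Delta)\le C\log^{7/2}\frac2{\delta\Delta}.$$
Theorem 2 completes the proof. ∎

**Lemma 6.** *Under the assumptions of Theorem 4(b), almost surely no $x\in X$ satisfies both $f(x)=q_X$ and $\nabla f(x)=0$.*

*Proof.* Fix $x\in X$, and let $f^x=f-\mathbb E[f\mid\nabla f(x)]$. The vector $\nabla f(x)$ is a nondegenerate Gaussian, independent of $f^x$. By stationarity it is also independent of $f(x)$, and $\sup_X|f-f^x|\le C\|\nabla f(x)\|$. Let $q^x$ be the quantile $q_X$ computed for $f^x$, and put $Y_x=f(x)-q^x$. As $f(x)=f^x(x)$, the variable $Y_x$ is independent of $\nabla f(x)$.

We show that $\Pr(Y_x=0)=0$. Write $f^x=f_0+Zk(x,\cdot)$, where $Z=f(x)$ is independent of $f_0$. The function $F=f_0/(1-k(x,\cdot))$ is continuous on $X\setminus\{x\}$, which is connected because $d\ge2$. On this set, $f^x-Z$ and $F-Z$ have the same sign. So $Y_x=0$ implies
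$$\operatorname{vol}\{F>Z\}\le w\le\operatorname{vol}\{F\ge Z\}.$$
Given $f_0$, suppose that two values $z_1<z_2$ of $Z$ satisfied this. Then the relatively open set $\{z_1<F<z_2\}$ would be null, and hence empty. But $\{F\le z_1\}$ and $\{F\ge z_2\}$ would both be nonempty, which contradicts connectedness. So at most one value of $Z$ qualifies, and $\Pr(Y_x=0)=0$.

Let $E_M$ be the event that $\|f\|_{C^2(X)}\le M$ and that some point of $X$ satisfies both equations of the lemma. On $E_M$, every $x\in X$ within distance $r\le1$ of that point has $\|\nabla f(x)\|\le CMr$ and $|Y_x|\le CMr$. These $x$ fill a volume of at least $r^d/C$. By Markov's inequality and independence,
$$\Pr(E_M)\le\frac C{r^d}\int_X\Pr(\|\nabla f(x)\|\le CMr)\Pr(|Y_x|\le CMr)\,dx\le CM^d\int_X\Pr(|Y_x|\le CMr)\,dx.$$
The right side tends to $0$ as $r\to0$, by dominated convergence. Taking the union over integers $M$ proves the lemma. ∎

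**Proof of Theorem 4(b).** By Lemma 6 and compactness, the level set $\{f=q_X\}$ is covered by finitely many relatively open boxes, on each of which one partial derivative is bounded away from zero. Outside these boxes, $|f-q_X|$ is bounded away from zero. Fubini's theorem therefore gives $\operatorname{vol}\{|f-q_X|\le r\}\le C_fr$ for all $r>0$.

Let $L\ge1$ be a Lipschitz constant of $f$. If an arm has $|f(x)-q|\le r$, its subcube lies in $\{|f-q_X|\le r+2L\sqrt d/m\}$. After enlarging $C_f$, at most $C_fnr$ arms have this property when $r\ge1/m$.

Enlarging $C_f$ again, Lemma 5 gives $g(\Delta)\ge\Delta/C_f$ and $\kappa(\Delta)\le C_f\log(2/\Delta)$ whenever $m\ge C_f/\Delta$. Now apply Theorem 2. ∎

## Appendix E. Proof of Theorem 5

**Lemma 7.** *Let $(f^-,f^+)$ be a random pair of functions whose laws both have density at most $M$ with respect to the prior. Suppose that, almost surely, "positive" is wrong for $f^-$, "negative" is wrong for $f^+$, and*
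$$\mathbb E\big[(f^-(x)-f^+(x))^2\ \big|\ f^-\big]\le r^2\qquad\text{for all }x\in D.$$
*If $4M\delta<1$, then under the prior every $\delta$-correct algorithm satisfies*
$$\Pr\Big(\tau\ge\frac{\sigma^2}{r^2}\log\frac1{4M\delta}\Big)\ge\frac1{4M}.$$

*Proof.* Let $T$ be the largest integer strictly below the stated threshold, and suppose that $\Pr(\tau>T)<1/(4M)$. Let $p^\pm$ be the probability that the algorithm, run on $f^\pm$, answers "negative" within $T$ queries. The density bound gives $p^-\ge1-\frac14-M\delta\ge\frac12$ and $p^+\le M\delta$. So the binary relative entropy satisfies
$$\mathrm{kl}(p^-,p^+)\ge p^-\log\frac1{p^+}-\log2\ge\frac12\log\frac1{4M\delta}.$$

Let $N_x$ count the queries at $x$ among the first $T$ queries of the run on $f^-$. For each fixed pair, use the divergence decomposition (Lattimore and Szepesvári, 2020, Lemma 15.1) and data processing. Averaging over the pair by the convexity of $\mathrm{kl}$ gives
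$$\mathrm{kl}(p^-,p^+)\le\mathbb E\sum_x\mathbb E[N_x\mid f^-]\,\frac{(f^-(x)-f^+(x))^2}{2\sigma^2}\le\frac{Tr^2}{2\sigma^2}.$$
This contradicts the choice of $T$. ∎

**Proof of Theorem 5(a).** Write $f=f_0+Zk(x_0,\cdot)$, where $Z=f(x_0)$ is standard normal and independent of $f_0$. Let $q(z)$ be the value of $q$ for $f_0+zk(x_0,\cdot)$. Its difference quotients lie in $[b,1]$, so there is a unique $z_0$ with $q(z_0)=h$, and $|z_0|\le(|h|+|q(0)|)/b$. By (7) applied to $f_0$, there is $C=C(b,h,w)$ with $\Pr(|z_0|\le C)\ge1/2$.

Condition $f_0$ on this event, draw $U$ uniformly from $(\varepsilon/b,2\varepsilon/b)$, and set
$$f^\pm=f_0+(z_0\pm U)\,k(x_0,\cdot).$$
Then $q(z_0-U)<h-\varepsilon$ and $q(z_0+U)>h+\varepsilon$. For $\varepsilon\le1$, the normal density is bounded below on the range of $z_0\pm U$. So the hypotheses of Lemma 7 hold with $M=C'/\varepsilon$ and $r=4\varepsilon/b$.

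For small $\varepsilon$ and $\delta\le\varepsilon^2$, we have $4M\delta\le4C'\sqrt\delta\le\delta^{1/4}$. The claim follows because $\Delta\ge\varepsilon$. ∎

**Proof of Theorem 5(b).** Split $D$ into a set $D_1$ of $\lceil wn\rceil-1$ arms and a set $D_2$ of the remaining $N>n/2$ arms. Define $a$ by $1-\Phi(a)=1/N$, so that $1\le a\le\sqrt{2\log n}$. Put $s=2a\varepsilon$ and $h=sa+\varepsilon$. Then
$$h-\varepsilon=sa,\qquad s\le h+\varepsilon=s(a+1/a)\le1.$$
Under the prior, let $f$ equal a single standard normal variable $Z$ on $D_1$. Let its values on $D_2$ be independent $N(0,s^2)$ variables, independent of $Z$.

Draw $f^-$ from the prior conditioned on $Z\ge1$ and on $|f|<sa$ throughout $D_2$. This event has probability $(1-\Phi(1))(1-2/N)^N$, which is bounded below by an absolute constant. Only $\lceil wn\rceil-1$ arms reach $h-\varepsilon$, so "positive" is wrong for $f^-$.

To obtain $f^+$, pick a uniformly random arm of $D_2$ and redraw its value from $N(0,s^2)$ conditioned on $[s(a+1/a),\,s(a+2/a)]$. Then "negative" is wrong for $f^+$. The prior probability of this interval is at least
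$$\frac{\varphi(a+2/a)}a\ge e^{-4}\,\frac{\varphi(a)}a\ge\frac{e^{-4}}N.$$
The law of $f^+$ is thus the prior conditioned on a union of $N$ disjoint, equally likely events, whose total probability is bounded below by an absolute constant.

The redrawn value moves by at most $4sa\le16\varepsilon\log n$. So Lemma 7 applies with an absolute constant $M$ and $r^2=256\,\varepsilon^2(\log n)^2/N$. For small enough $\delta$, it gives
$$\Pr\Big(\tau\ge\frac{c'\sigma^2n}{\varepsilon^2\log^2n}\log\frac1\delta\Big)\ge c'$$
for an absolute $c'>0$. Both claims follow from $\Delta\ge\varepsilon$ and $\kappa(\Delta)\le2n$. ∎
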